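# Inferring rankings by maximizing the smallest weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagabathula and Shah showed that a distribution over permutations can be reconstructed from its first order marginals if its weights have distinct subset sums and each permutation in its support has an edge of its own. Their proof traces an iterative algorithm. We give a proof of a few lines that needs no algorithm: among all distributions with the given marginals, the true one has the lexicographically largest sorted list of positive weights. This conclusion is stronger than the original one, since it places no hypothesis on the competing distributions. The original algorithm also follows from the argument.

## 1 Introduction

We consider the problem of recovering a distribution over rankings of $n$ candidates when we know only how often each candidate occupies each position. The data usually admit many explanations, so a recovery theorem must say how to select the right one. The following example suggests a rule.

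**A motivating example.** Suppose that 70% of voters hold the ranking $ABCD$ and 30% hold $BADC$. The distributions with the same marginals are

| $ABCD$ | $BADC$ | $BACD$ | $ABDC$ |
|:-:|:-:|:-:|:-:|
| $0.7-t$ | $0.3-t$ | $t$ | $t$ |

for $0\le t\le 0.3$. List the positive weights of each from smallest to largest. The true distribution, at $t=0$, gives $(0.3,\,0.7)$. For $0<t<0.3$ the list starts with a number below $0.3$. For $t=0.3$ it is $(0.3,\,0.3,\,0.4)$, which ties in the first place and loses in the second.

Thus the truth is found by making the smallest positive weight as large as possible, then the second smallest, and so on. We show that this rule always succeeds under the hypotheses of the main theorem of Jagabathula and Shah [1, Theorem 1].

**Organization.** Section 2 fixes notation and discusses earlier work. Section 3 states the theorem, and Section 4 proves it. The proof uses no outside results.

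## 2 Background and preliminaries

**Setup.** Let $S_n$ be the symmetric group. The permutation matrix $P^\sigma$ has a $1$ in position $(i,j)$ when $\sigma(j)=i$, and these positions are the *edges* of $\sigma$. A *distribution* is a function $g\colon S_n\to[0,1]$ whose values sum to $1$. Its matrix of first order marginals is

$$Ag=\sum_{\sigma\in S_n} g(\sigma)P^\sigma .$$

The *profile* of $g$ is the list of its positive values, with repetitions, in nondecreasing order. Every profile sums to $1$, so no profile is a proper initial segment of another. Two unequal profiles therefore have a first position at which both are defined and they differ. We write $g\prec f$ if the profiles differ and that of $g$ is the smaller at this position. This is the *leximin* order of social choice theory (see [4]), applied to the positive values only.

**Problem statement and result.** We are given $Q=Af$ and must find $f$, without knowing the size of its support. We prove that, under the hypotheses of [1], $f$ is the greatest solution of $Ag=Q$ in the order $\prec$.

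### 2.1 Relation to the sparsest-fit algorithm

The proof in [1] is the correctness analysis of a procedure later named *sparsest-fit*. The journal version [2] and Farias, Jagabathula and Shah [3] use the same procedure for more general data, and we know of no simpler earlier proof. The procedure visits the entries of $Q$ in increasing order, maintaining a counter, a list of weights and a partial edge set for each permutation. At each entry it either enlarges some edge sets or opens a new one. One must check that both branches keep this state correct and that the edge sets are complete at the end.

We take two observations from [1]: an unshared edge displays a weight, and distinct subset sums prevent cancellation. What is new, to our knowledge, is the extremal description of $f$. With it, a comparison of two lists at a single position replaces the loop, its state and its invariant.

### 2.2 Relation to Compressed Sensing

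Compressed sensing would select a solution by minimizing the $\ell_1$ norm or the support size. The former is constant on distributions. The latter is studied in [2, 3], under a stronger arithmetic condition on the weights. Under the hypotheses of [1], stated below as P1 and P2, it can select the wrong solution.

To see this, take $n=16$ and $\tau_k=(2k-1\;\;2k)$. Give $\tau_1,\dots,\tau_8$ the masses

$$3,\ 5,\ 6,\ 7,\ 300,\ 500,\ 600,\ 700,$$

in units of $1/2121$. The familiar set $\{3,5,6,7\}$ has distinct subset sums (see [5]), all below $100$, so P1 holds. P2 holds because only $\tau_k$ moves $2k$.

Now put masses $1,2,4$ on $\tau_1\tau_2\tau_4,\ \tau_1\tau_3\tau_4,\ \tau_2\tau_3\tau_4$, masses $100,200,400$ on $\tau_5\tau_6\tau_8,\ \tau_5\tau_7\tau_8,\ \tau_6\tau_7\tau_8$, and mass $1414$ on the identity. Each pair is swapped with the same probability as before, so the marginals agree. Yet the support has seven elements instead of eight.

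## 3 Main result

**Exact recovery.** Let $f$ be a distribution with weights $p_1\le\dots\le p_K$ on its support $\sigma_1,\dots,\sigma_K$. The hypotheses of [1] are as follows.

**Property 1** (P1). *Two disjoint subfamilies of $p_1,\dots,p_K$, not both empty, never have the same sum. Equivalently, if $\sum_k c_kp_k=0$ with all $c_k\in\{-1,0,1\}$, then all $c_k=0$.*

**Property 2** (P2). *Each $\sigma_k$ has an edge that belongs to no other permutation in the support.*

**Theorem 1.** *Let $f$ satisfy P1 and P2, and let $Q=Af$. Then $g\prec f$ for every distribution $g\neq f$ with $Ag=Q$. In particular, $f$ can be reconstructed exactly from $Q$, as the greatest solution of $Ag=Q$.*

The last sentence is Theorem 1 of [1], for every $n$ and $K$. The discussion in [1] also says that the linear system has a unique solution. The motivating example, which satisfies P1 and P2, shows that this cannot be read literally (see also [2, Theorem III.2]). What is true is that only one solution satisfies P1 and P2. This follows from Theorem 1, since we cannot have both $g\prec f$ and $f\prec g$.

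## 4 Theorem 1: Proof and Algorithm

*Proof.* Let $g$ be a distribution with $Ag=Q$, having weights $r_1\le\dots\le r_M$ on its support $\pi_1,\dots,\pi_M$.

If the two profiles are equal, then $\sum_k p_k\,(P^{\sigma_k}-P^{\pi_k})=0$. The matrices in parentheses have entries in $\{-1,0,1\}$, so P1, applied to each entry, shows that they all vanish. Hence $g=f$.

Otherwise, let $k$ be the first index with $r_k\ne p_k$. By P2, $p_k$ is an entry of $Q=Ag$, so it is a subset sum of $r_1,\dots,r_M$. By P1, it is not a subset sum of $(r_1,\dots,r_{k-1})=(p_1,\dots,p_{k-1})$. The sum therefore includes some $r_m$ with $m\ge k$, and

$$r_k\le r_m\le p_k .$$

Since $r_k\neq p_k$, we have $g\prec f$. $\square$

This completes the proof of the theorem. The reconstruction is effective, because by P2 it suffices to compare the finitely many solutions whose weights are entries of $Q$.

The same reasoning also yields a faster method, which is the algorithm of [1] in condensed form. Here $0$ counts as the empty subset sum.

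---

**Algorithm:**

1. For $k=1,2,\dots$, let $p_k$ be the least entry of $Q$ that is not a subset sum of $p_1,\dots,p_{k-1}$. Stop when there is no such entry.
2. Write $Q=\sum_k p_kC_k$ with $0/1$ matrices $C_k$, solving entry by entry. Output the pairs $(p_k,C_k)$.

---

Indeed, for $k\le K$, we saw that $p_k$ is an entry of $Q$ and is not a subset sum of the earlier weights. Any such entry includes some $p_m$ with $m\ge k$, so it is at least $p_k$. Every entry is a subset sum of $p_1,\dots,p_K$, so Step 1 stops after exactly $K$ weights. In Step 2, $C_k=P^{\sigma_k}$ is a solution, and by P1 it is the only one. As in [1], the subset sum searches may take time exponential in $K$.

## 5 Conclusion

Under the hypotheses of Jagabathula and Shah, the true distribution is the leximin solution of the marginal equations. It need not be the only solution or the sparsest one, and a single comparison of weights identifies it.

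The proof uses nothing about permutation matrices except that they are distinct and have $0/1$ entries. It therefore applies unchanged to the higher order marginals of [2] and the pairwise comparison data of [3], with an unshared coordinate in place of an unshared edge.

**Next Steps.** The leximin rule makes sense for every doubly stochastic matrix, and its definition does not mention P1 or P2. It would be interesting to describe all the distributions that it recovers, and to find a version suited to noisy marginals.
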